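# Sharp Lower Bounds on Lyapunov–Krasovskii Functionals of Robust Type for Rank-Deficient Perturbation Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov–Krasovskii functionals of robust type are known to have a quadratic lower bound if the two matrices that select the arguments of the perturbation have full column rank. This article treats arbitrary matrices, for asymptotically stable linear systems with one constant delay. A local class-K lower bound exists if and only if a certain rational matrix has full column rank and the functional vanishes along no eigensolution. In that case, the best bound on the unit ball is, up to constant factors, a power of $\|\phi(0)\|$. Its exponent is given by a zero at infinity of the rational matrix. It does not depend on the delay, the gain, or the chosen solution of the defining equation. The exponent is either 2 or an odd integer, and in dimension $n$ exactly the values $2,3,5,\dots,n^2+n+1$ occur. The known quadratic and cubic bounds are the first two cases. Sharp exponents, which may be fractional, are also obtained for individual components of $\phi(0)$.

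## I. Introduction

This article is concerned with the positivity of Lyapunov–Krasovskii (LK) functionals of robust type, which Scholl [1] introduced to derive $H_\infty$ robustness bounds for time-delay systems. Their delay-free counterpart is $x^\top Px$, where $P$ solves a bounded-real Riccati equation. For a stable nominal system, observability makes $P$ positive definite, so a single output can suffice for a quadratic lower bound [2]. With a delay, the quadratic bound in [1, Sec. V] assumes that both output matrices $C_0$ and $C_1$ have full column rank. A perturbation that depends on few state components is therefore padded with small artificial entries [1, Sec. III]. We ask how positive the functional is without this padding.

Two kinds of lower bound are familiar from functionals with a prescribed derivative. Complete-type functionals have a quadratic one [3], whose best coefficient is studied in [4]. If the derivative is a negative definite form in $x(t)$ alone, a quadratic bound can fail [5], but Huang [6] proved a local cubic one. A quadratic bound then survives on a Razumikhin-type set [7]. Huang's argument also covers functionals of robust type if $C_0$ has full column rank. All these bounds use a definite weight on the entire vector $x(t)$.

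We remove this requirement. For an asymptotically stable nominal system with one constant delay, the results are as follows.

- Two conditions are necessary and sufficient for a local class-K lower bound. Under these conditions, we determine the sharp exponent for $\phi(0)$ and for every linear function of $\phi(0)$ (Thm. 5.3).
- In dimension $n$, the exponents for $\phi(0)$ are exactly $2,3,5,\dots,n^2+n+1$. Each occurs with a scalar output (Thm. 7.1).
- Padding turns an exponent larger than 2 into a degenerating quadratic coefficient. We find the exact rate for the stabilizing functional of a spectrally observable system (Thm. 8.2).

The first two results include functionals with a prescribed derivative that consists of semidefinite weights on $x(t)$ and $x(t-h)$. To our knowledge, they are new for these as well.

The main idea is to regard the unweighted part of the initial function as a bounded unknown input. This input can steer the solution so that the output remains small. Such effects are governed by zeros at infinity, as in cheap control [8]. The delay feeds each segment of the solution back into the system, which allows orders that grow quadratically in $n$. The qualitative part of our criterion is a relative of classical observability criteria for delay systems [9], [10]. Our contribution is the quantitative theory.

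A difficulty is that the defining equation is nonlinear and can have several solutions. An estimate backward in time allows us to treat all of them without knowing their kernels.

*Structure.* Sec. II states the problem, and Sec. III defines the exponent. Sec. IV and Sec. V establish the criterion and the sharp bound. Sec. VI relates the criterion to the system data, and Sec. VII determines the possible exponents. Consequences and examples follow in Sec. VIII and Sec. IX. Two longer proofs are in the appendix.

*Notation.* The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$. The spaces of continuous and of piecewise continuous functions $[-h,0]\to\mathbb R^n$ are $C$ and $PC$, both with the supremum norm $\|\cdot\|_C$. Moreover, $M_2=L_2\times\mathbb C^n$ and $\|\phi\|_{M_2}^2=\|\phi\|_{L_2}^2+\|\phi(0)\|^2$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. Unit vectors are $e_i$, the $n\times n$ upper shift matrix is $S_n$, and $\partial=\mathrm d/\mathrm dt$.

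For a rational matrix $F\ne0$, $\operatorname{ord}F$ is the integer $j$ for which $s^jF(s)$ has a finite nonzero limit as $s\to\infty$, and $\operatorname{ord}0=\infty$. A biproper matrix is proper and has a proper inverse. The letter $c$ denotes positive constants that may change from line to line. They never depend on $\phi$ or on the small parameters $\tau,\delta,\varepsilon$. We write $a\asymp b$ for $b/c\le a\le cb$.

## II. Problem statement and preliminaries

Throughout, the nominal system
$$\dot x(t)=A_0x(t)+A_1x(t-h)=:f(x_t),\tag{1}$$
with $A_0,A_1\in\mathbb R^{n\times n}$, $h>0$, and $x_t(\theta)=x(t+\theta)$, is assumed to be asymptotically stable. Let $\Delta(s)=sI-A_0-\mathrm e^{-sh}A_1$. An *eigensolution* is a function $\operatorname{Re}(\mathrm e^{\lambda t}b)$ with $\Delta(\lambda)b=0$ and $b\neq0$, where $b$ is real if $\lambda$ is real.

The perturbed system is
$$\dot x(t)=f(x_t)-B\,a(\mathcal Cx_t),\qquad \mathcal C\phi=\begin{bmatrix}C_1\phi(-h)\\ C_0\phi(0)\end{bmatrix},\tag{2}$$
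with a locally Lipschitz function $a$. The real matrices $B,C_0,C_1$ are arbitrary. We write
$$C_*=\begin{bmatrix}C_1\\ C_0\end{bmatrix},\qquad G(s)=\begin{bmatrix}\mathrm e^{-sh}C_1\\ C_0\end{bmatrix}\Delta(s)^{-1}B .$$
Consider functionals
$$\begin{aligned}V(\phi)={}&\phi(0)^\top P_{\rm xx}\phi(0)+2\phi(0)^\top\!\int_{-h}^0P_{\rm xz}(\theta)\phi(\theta)\,\mathrm d\theta\\&+\int_{-h}^0\!\int_{-h}^0\phi(\vartheta)^\top P_{\rm zz}(\vartheta,\theta)\phi(\theta)\,\mathrm d\theta\,\mathrm d\vartheta+\int_{-h}^0\phi(\theta)^\top P_{\rm zz,diag}(\theta)\phi(\theta)\,\mathrm d\theta\end{aligned}\tag{3}$$
with symmetric $P_{\rm xx}$ and square integrable kernels, and set
$$v(\phi)=P_{\rm xx}\phi(0)+\int_{-h}^0P_{\rm xz}(\theta)\phi(\theta)\,\mathrm d\theta .\tag{4}$$

**Definition 2.1 (Robust type [1]).** Let $\gamma>0$. A functional (3) is of *robust type* if its derivative along (1) satisfies
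$$D_f^+V(\phi)=-\gamma^2\|\mathcal C\phi\|^2-\|B^\top v(\phi)\|^2\qquad\text{for all }\phi\in C.\tag{5}$$

The choice $B=0$ is allowed and gives the functionals with a prescribed semidefinite derivative.

We use two results from [1]. First, along solutions of $\dot x=f(x_t)+Bu$,
$$\tfrac{\mathrm d}{\mathrm dt}V(x_t)=\|u\|^2-\gamma^2\|\mathcal Cx_t\|^2-\|u-B^\top v(x_t)\|^2,\tag{6}$$
see [1, Sec. IV]. For the second, let $\mathscr A$ be the generator of (1) on $M_2$, let $\mathscr Bu=(0,Bu)$, and write $\psi=(\phi,\phi(0))$.

**Theorem 2.2 (Existence [1, Sec. VI and Appendix], [11]).** Every real bounded self-adjoint solution $\mathscr P$ of
$$2\operatorname{Re}\langle\mathscr P\mathscr A\psi,\psi\rangle+\gamma^2\|C_*\phi(0)\|^2+\|\mathscr B^*\mathscr P\psi\|^2=0,\qquad\psi\in D(\mathscr A),\tag{7}$$
yields a functional of robust type $V(\phi)=\langle\mathscr P\psi,\psi\rangle+\gamma^2\|C_1\phi\|_{L_2}^2$, with $B^\top v(\phi)=\mathscr B^*\mathscr P\psi$. If $\gamma\|G\|_{H_\infty}<1$, there is such a solution $\mathscr P_{\rm s}$ for which $\mathscr A_{\rm s}=\mathscr A+\mathscr B\mathscr B^*\mathscr P_{\rm s}$ generates an exponentially stable semigroup.

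We call the corresponding $V_{\rm s}$ the *stabilizing functional*. Unless stated otherwise, $V$ is any functional of robust type.

The LK theorem [12, Ch. 5] requires a neighborhood $\Omega\subseteq C$ of zero and a function $\kappa_1\in\mathcal K$ such that
$$\kappa_1(\|\phi(0)\|)\le V(\phi)\qquad\text{for all }\phi\in\Omega .\tag{8}$$
Our objective is to decide when (8) holds and to find the best $\kappa_1$. More generally, for a nonzero real matrix $H$ with $n$ columns, we seek the behavior as $\delta\to0$ of
$$\kappa_H(\delta)=\inf\{V(\phi):\ \phi\in C,\ \|\phi\|_C\le1,\ \|H\phi(0)\|=\delta\}.\tag{9}$$

## III. Definition of the exponent

The part of the initial function that lies in $\ker C_1$ acts on (1) through the subspace $A_1\ker C_1$. Let $r$ be the dimension of this subspace. Choose $N\in\mathbb R^{n\times r}$ with $C_1N=0$ such that the columns of $E=A_1N$ form a basis of it. Splitting $\mathbb R^n$ into $\ker C_1$ and a complement gives matrices $K,L$ with
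$$A_1=EK+LC_1 .\tag{10}$$
Define
$$R(s)=(sI-A_0)^{-1},\qquad M(s)=R(s)A_1,\qquad T(s)=\begin{bmatrix}C_*M(s)N\\ \vdots\\ C_*M(s)^nN\end{bmatrix}.\tag{11}$$
By the Cayley–Hamilton theorem, each $C_*M^jN$ with $j>n$ is a linear combination of the blocks of $T$ with proper scalar coefficients.

The two decisive conditions are the following.

- **(R)** $T$ has rank $r$ over the field $\mathbb R(s)$. For $r=0$, this holds trivially.
- **(E)** There is no eigensolution $x$ with $V(x_t)=0$ for all $t\ge0$.

Condition (R) is mild. The $j$th block of $T$, multiplied by $s^j$, tends to $C_*A_1^{j-1}E$. Hence (R) holds whenever the matrix pair $(C_*,A_1)$ is observable.

Under (R), the Smith–McMillan form at infinity [13] provides real biproper matrices $U,W$ and unique integers $1\le\nu_1\le\dots\le\nu_r$ with
$$TW=U\begin{bmatrix}\Lambda\\0\end{bmatrix},\qquad\Lambda(s)=\operatorname{diag}(s^{-\nu_1},\dots,s^{-\nu_r}).\tag{12}$$
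The sum $\nu_1+\dots+\nu_i$ is the smallest order of an $i\times i$ minor of $T$. Fix any factorization (12), and let $W_i$ be the $i$th column of $W$.

**Definition 3.1 (Exponent).** Under (R), let $j_i=\operatorname{ord}(HMNW_i)\in\{1,2,\dots,\infty\}$ and
$$\mu(H)=\max\Big\{2,\ \frac{2\nu_1+1}{j_1},\ \dots,\ \frac{2\nu_r+1}{j_r}\Big\}.\tag{13}$$

For $H=I$, all $j_i$ equal one because $EW_i(\infty)\ne0$. Therefore,
$$\mu(I)=2\quad\text{if }r=0,\qquad\qquad\mu(I)=2\nu_r+1\quad\text{if }r\ge1 .$$
None of these numbers involves $h$, $B$, or $\gamma$.

## IV. Necessary conditions for a lower bound

For the solution $x$ of (1) with $x_0=\phi$, let
$$J(\phi)=\int_0^\infty\|\mathcal Cx_t\|^2\,\mathrm dt=\|C_1\phi\|_{L_2}^2+\int_0^\infty\|C_*x(t)\|^2\,\mathrm dt .\tag{14}$$
This is the functional of robust type for $B=0$ and $\gamma=1$. Formulas (3), (4), and (14) also make sense on $PC$.

**Lemma 4.1 (Forward and backward estimates).** Let $\beta=\|B^\top P_{\rm xx}B\|$. There is $k_2>0$ such that, for all $\phi\in PC$,
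$$\gamma^2J(\phi)\le V(\phi)\le k_2\|\phi\|_C^2,\qquad\|B^\top v(\phi)\|^2\le\beta V(\phi).\tag{15}$$
Along the solution of (1) with $x_0=\phi$, the function $V(x_t)$ is nonincreasing, and
$$V(\phi)\le\mathrm e^{\beta t}\Big(V(x_t)+\gamma^2\int_0^t\|\mathcal Cx_\theta\|^2\,\mathrm d\theta\Big),\qquad t\ge0 .\tag{16}$$

*Proof.* The upper bound on $V$ is immediate from (3). Integrating (5) gives
$$V(\phi)-V(x_t)=\int_0^t\big(\gamma^2\|\mathcal Cx_\theta\|^2+\|B^\top v(x_\theta)\|^2\big)\,\mathrm d\theta$$
for $\phi\in C$. Every $\phi\in PC$ is a bounded pointwise limit of continuous functions, so dominated convergence extends this identity to $PC$. Monotonicity follows, and $t\to\infty$ gives $V\ge\gamma^2J$.

Now add $b\in\mathbb R^n$ to the single value $\phi(0)$. Nonnegativity of $V$ on $PC$ gives
$$V(\phi)+2b^\top v(\phi)+b^\top P_{\rm xx}b\ge0\qquad\text{for all }b .$$
Hence $(b^\top v(\phi))^2\le(b^\top P_{\rm xx}b)\,V(\phi)$. The choice $b=BB^\top v(\phi)$ completes (15). It follows that $\frac{\mathrm d}{\mathrm dt}V(x_t)\ge-\gamma^2\|\mathcal Cx_t\|^2-\beta V(x_t)$ almost everywhere, which implies (16). ∎

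In particular, $V^{1/2}$ is a seminorm on $PC$.

**Proposition 4.2 (Necessity).** If $V(\phi)>0$ for all $\phi\in C$ with $\phi(0)\ne0$, then (R) and (E) hold.

*Proof.* Condition (E) is clear. Suppose that (R) fails. Then $Tp=0$ for a nonzero real polynomial vector $p$, and thus $C_*M^jNp=0$ for all $j\ge1$. For a scalar function $\chi\in C_c^\infty(0,h)$, define
$$\phi(t-h)=Np(\partial)\chi(t),\qquad 0\le t\le h .$$
Then $\phi(0)=0$ and $C_1\phi=0$. For large $\operatorname{Re}s$, the Laplace transform of the solution is
$$\hat x(s)=\Delta(s)^{-1}Ep(s)\hat\chi(s)=\sum_{j\ge1}\mathrm e^{-(j-1)sh}M(s)^jNp(s)\hat\chi(s).$$
Consequently, $J(\phi)=0$, whereas $x$ is not identically zero on $[0,\infty)$ unless $\chi=0$.

The initial functions whose solutions are $O(\mathrm e^{-(\beta+1)t})$ form a subspace of finite codimension in $C$ [12, Ch. 7]. Choose $\chi\ne0$ such that $\phi$ lies in this subspace. Letting $t\to\infty$ in (16) gives $V(\phi)=0$. Thus $V(x_t)=0$ for all $t\ge0$, although $x(t)\ne0$ for some $t$. This contradicts the hypothesis. ∎

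## V. The sharp lower bound on $V$

We first construct initial functions on which $V$ is small. They generate short pulses that recur once per delay interval.

**Lemma 5.1 (Pulse trains).** Assume (R), and let $i$ be an index with $j_i<\infty$. For every sufficiently small $\tau>0$, there is $\phi\in C$ with
$$\|\phi\|_C\le c,\qquad\|\phi\|_{M_2}^2\le c\tau,\qquad\|H\phi(0)\|\ge\tau^{j_i}/c,\qquad V(\phi)\le c\tau^{2\nu_i+1}.\tag{17}$$

*Proof.* Write $\nu=\nu_i$. Choose a monic real polynomial $q$, of degree $d$, such that
$$X_l=qM^lNW_i,\qquad l=0,\dots,\nu+1,$$
are polynomial vectors. Then $\deg X_l\le d-l$, $\deg HX_1=d-j_i$, and $C_1X_0=0$. For $l\ge1$,
$$(sI-A_0)X_l=A_1X_{l-1},\qquad\deg C_*X_l\le d-\nu .$$
The last inequality follows from (12) for $l\le n$, and from the remark after (11) for $l>n$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$. For $\tau<\min\{1,h\}$, put $\chi_\tau(t)=\tau^d\chi(t/\tau)$. If a polynomial vector $X$ has degree $d-l$, then $\|X(\partial)\chi_\tau\|_{L_\infty}\asymp\tau^l$ for small $\tau$. Define
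$$x((l-1)h+t)=X_l(\partial)\chi_\tau(t),\qquad0\le t\le h,\quad l=0,\dots,\nu+1 .$$
The pieces vanish near their endpoints, so $x$ solves (1) on $[0,(\nu+1)h]$. Each piece is supported in an interval of length $\tau$. The degree bounds give
$$\int_0^{(\nu+1)h}\|\mathcal Cx_t\|^2\,\mathrm dt\le c\tau^{2\nu+1},\qquad\|x_{(\nu+1)h}\|_C\le c\tau^{\nu+1}.$$
By (15) and (16), $V(x_0)\le c\tau^{2\nu+1}$.

Since $\deg HX_1=d-j_i$, there is $t_\tau\in(0,\tau)$ with $\|Hx(t_\tau)\|\ge\tau^{j_i}/c$. Take $\phi=x_{t_\tau}$. Then $V(\phi)\le V(x_0)$. Moreover, $\phi$ is bounded by $c$, its support has measure at most $2\tau$, and $\|\phi(0)\|\le c\tau$. This proves (17). ∎

The next result shows that, under (E), no initial function produces a larger exponent than these pulse trains.

**Proposition 5.2 (Lower estimate).** Assume (R) and (E). For every $H\ne0$, there is $k_1>0$ such that
$$k_1\frac{\|H\phi(0)\|^{\mu(H)}}{\|\phi\|_C^{\mu(H)-2}}\le V(\phi)\qquad\text{for all }\phi\in C\setminus\{0\}.\tag{18}$$

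*Proof.* See Appendix A. ∎

**Theorem 5.3 (Existence and exact order of the lower bound).** Let (1) be asymptotically stable, and let $V$ be any functional of robust type. The following statements are equivalent.

1. $V$ has a local class-K lower bound (8).
2. $V(\phi)>0$ for all $\phi\in C$ with $\phi(0)\ne0$.
3. Conditions (R) and (E) hold.

In this case, for every $H\neq0$, the bound (18) holds and
$$\kappa_H(\delta)\asymp\delta^{\mu(H)}\qquad\text{for small }\delta>0 .$$
In particular, the sharp exponent for $\|\phi(0)\|$ is 2 if $\ker C_1\subseteq\ker A_1$, and it is the odd integer $2\nu_r+1$ otherwise.

*Proof.* Statement 1 implies statement 2 by scaling, and statement 2 implies statement 3 by Prop. 4.2. Under statement 3, Prop. 5.2 with $H=I$ gives (8) on the unit ball. For general $H$, it gives $\kappa_H(\delta)\ge k_1\delta^{\mu(H)}$.

For the reverse estimate, constant functions give $\kappa_H(\delta)\le c\delta^2$. If $j_i<\infty$, divide the function from Lem. 5.1 by a fixed constant so that it lies in the unit ball. Choose $\tau\asymp\delta^{1/j_i}$ such that $\|H\phi(0)\|\ge\delta$, and scale $\phi$ down until equality holds. This gives $\kappa_H(\delta)\le c\delta^{(2\nu_i+1)/j_i}$. The strongest of these estimates has the exponent (13). ∎

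**Remark 5.4 (The known cases).** If $C_*$ has rank $n$, then (E) follows from (15). Moreover, $C_*E$ has rank $r$, so (R) holds and all $\nu_i$ equal one. The exponent is thus 2 or 3. This recovers the bounds in [1] and [6].

## VI. Conditions on the eigensolutions

Condition (E) involves the functional itself. We now compare it with spectral observability [9], that is,
$$\operatorname{rank}\begin{bmatrix}\Delta(\lambda)\\ C_*\end{bmatrix}=n\qquad\text{for all }\lambda\in\mathbb C .\tag{19}$$
Under (R), only finitely many $\lambda$ need to be checked.

**Lemma 6.1 (Unobservable roots).** Assume (R). If $(sI-A_0-zA_1)b=0$ and $C_*b=0$ for some $z\ne0$ and $b\ne0$, then $s$ is an eigenvalue of $A_0$ or one of the finitely many points where $T$ loses rank.

*Proof.* If $s$ is not an eigenvalue of $A_0$, then $M(s)b=b/z$. By (10), $M(s)b=M(s)NKb$. Thus $Kb\ne0$, and the blocks of $T(s)Kb$ are $z^{-j}C_*b=0$. ∎

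If (19) fails, the nonuniqueness in (5) becomes useful.

**Theorem 6.2 (Validity of (E)).**

1. If (19) holds, every functional of robust type satisfies (E).
2. Let $\gamma\|G\|_{H_\infty}<1$. Then $V_{\rm s}$ satisfies (E) if and only if (19) holds. Moreover,
$$\gamma^2J\le V_{\rm s}\le\frac{\gamma^2}{1-\gamma^2\|G\|_{H_\infty}^2}\,J .\tag{20}$$
3. Let $\gamma\|G\|_{H_\infty}<1$ and assume (R). If $\operatorname{rank}[\Delta(\lambda)\ \ B]=n$ at every $\lambda$ where (19) fails, then some functional of robust type satisfies (E).

In particular, if $\operatorname{rank}B=n$ and $\gamma\|G\|_{H_\infty}<1$, a functional of robust type with a lower bound (8) exists if and only if (R) holds.

*Proof.* The functional $J$ vanishes along $\operatorname{Re}(\mathrm e^{\lambda t}b)$ exactly if $C_*b=0$. Together with (15), this proves the first claim.

For the second claim, apply (6) to $V_{\rm s}$ with the stabilizing feedback $u=B^\top v(x_t)$, and integrate over $[0,\infty)$. The output is the nominal output plus the response of $G$ to $u$. Hence
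$$V_{\rm s}(\phi)\le\gamma^2\big(J(\phi)^{1/2}+\|G\|_{H_\infty}\|u\|_{L_2}\big)^2-\|u\|_{L_2}^2 .$$
Maximizing over $\|u\|_{L_2}$ gives (20), so $V_{\rm s}$ and $J$ have the same zeros.

For the third claim, let $\Sigma$ be the set where (19) fails, and suppose it is nonempty. It is finite by Lem. 6.1, is symmetric under conjugation, and lies in the open left half-plane. By (20) and (15), the feedback $\mathscr B^*\mathscr P_{\rm s}$ vanishes along every eigensolution with $C_*b=0$. The states of these eigensolutions therefore lie in the spectral subspace of $\mathscr A_{\rm s}$ associated with $\Sigma$. This subspace is finite-dimensional because $\mathscr A$, and hence $\mathscr A_{\rm s}$, has a compact resolvent [14].

Let $\Pi$ be the Riesz projection onto this subspace, expressed in real coordinates. Then $\Pi\mathscr A_{\rm s}=A_\Pi\Pi$ for a matrix $A_\Pi$ with spectrum $\Sigma$. Put $B_\Pi=\Pi\mathscr B$. Suppose a row $\ell$ satisfies $\ell A_\Pi=\lambda\ell$ and $\ell B_\Pi=0$ with $\lambda\in\Sigma$. Then $\ell\Pi$ annihilates the ranges of $\lambda I-\mathscr A$ and $\mathscr B$. These ranges span $M_2$, since solving $(\lambda I-\mathscr A)\psi+\mathscr Bu=\tilde\psi$ reduces to prescribing $\Delta(\lambda)\phi(0)+Bu$. Thus $\ell=0$, and $(A_\Pi,B_\Pi)$ is controllable.

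The inverse $X\succ0$ of its controllability Gramian satisfies
$$XA_\Pi+A_\Pi^\top X+XB_\Pi B_\Pi^\top X=0 .$$
Substitution shows that $\mathscr P_{\rm s}+\Pi^*X\Pi$ solves (7). The resulting functional is $V_{\rm s}(\phi)+(\Pi\psi)^\top X\,\Pi\psi$. Its second term is positive along the eigensolutions with $C_*b=0$, and its first term is positive along all others. The final assertion follows from Thm. 5.3. ∎

## VII. The range of the exponent

**Theorem 7.1 (Possible exponents).** Fix $n\ge1$ and $h>0$.

1. If (R) holds and $r\ge1$, then
$$\nu_r\le nr-\binom r2\le\binom{n+1}2 .\tag{21}$$
2. Let $\mu$ be 2 or an odd integer with $3\le\mu\le n^2+n+1$. There are an asymptotically stable system (1) and a single row $C_0$ such that, with $C_1=0$, conditions (R) and (19) hold and $\mu(I)=\mu$.
3. For $1\le j\le\nu\le n$, such data can also be chosen so that one component of $\phi(0)$ has the exponent $(2\nu+1)/j$.

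Consequently, the sharp exponents for $\|\phi(0)\|$ in dimension $n$ are exactly $2,3,5,\dots,n^2+n+1$.

*Proof.* Let $\mathcal Z_l\subseteq\mathbb R(s)^r$ be the common kernel of $C_*M^jN$, $1\le j\le l$, with $\mathcal Z_0=\mathbb R(s)^r$. For $p\in\mathcal Z_1$, (10) gives $M^2Np=MN\,(KMNp)$. Therefore,
$$\mathcal Z_{l+1}=\{p\in\mathcal Z_1:\ KMNp\in\mathcal Z_l\}.$$
The decreasing sequence $\mathcal Z_l$ is thus stationary as soon as two consecutive members agree. By (R), it decreases strictly until it reaches $\{0\}$, at some index $k\le r$. Hence $T$ has an invertible $r\times r$ submatrix $\tilde T$ whose rows come from the first $k$ blocks, with at least one row from each.

The matrix $\tilde T$ is a transfer function of $k$ cascaded systems of order $n$. By the Schur complement formula, $\det(sI-A_0)^k\det\tilde T(s)$ is a nonzero polynomial. Thus $\operatorname{ord}\det\tilde T\le nk$. A row from block $j$ has order at least $j$, so every cofactor of $\tilde T$ has order at least $1+\dots+(k-1)$. From $W_r=\tilde T^{-1}(\tilde TW_r)$, we obtain
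$$0=\operatorname{ord}W_r\ge\binom k2-nk+\nu_r .$$
Since $nk-\binom k2$ increases for $1\le k\le n$, this proves (21).

For $1\le\nu\le n$, take
$$A_0=S_n-3I,\qquad A_1=e_\nu e_1^\top,\qquad C_0=e_1^\top .$$
Any characteristic root with $\operatorname{Re}\lambda\ge0$ would satisfy $|\lambda+3|\le2$, so (1) is asymptotically stable. Condition (19) holds because $C_0b=0$ implies $A_1b=0$ and $(C_0,A_0)$ is observable. With $N=e_1$, we have $C_0M^lN=(s+3)^{-l\nu}$, so $\nu_1=\nu$. Moreover, $e_{\nu-j+1}^\top MN=(s+3)^{-j}$. This proves the third claim, and the second for $3\le\mu\le2n+1$. Replacing $A_1$ by zero gives $\mu=2$. The remaining exponents are constructed in Appendix B. ∎

## VIII. Consequences for the robustness analysis

If $C_0$ is rank deficient, (6) gives dissipation in terms of $\mathcal C\phi$ rather than $\phi(0)$. Thm. 5.3 does not change this. Nevertheless, (18) permits the usual level-set estimate of the domain of attraction, cf. [15], without padding.

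**Corollary 8.1 (Regional stability).** Assume (R) and (E), and take $k_1$ from (18) with $H=I$. Suppose that $\|a(\mathcal C\phi)\|\le\tilde\gamma\|\mathcal C\phi\|$ whenever $\|\phi\|_C\le\rho$, where $0\le\tilde\gamma<\gamma$. Then
$$\{\phi\in C:\ \|\phi\|_C<\rho,\ V(\phi)<k_1\rho^2\}$$
is positively invariant for (2), and all solutions starting in it tend to zero.

*Proof.* By (6), $V(x_t)$ is nonincreasing while $\|x_t\|_C\le\rho$. At a first time with $\|x(t)\|=\rho$, (18) would give $V(x_t)\ge k_1\rho^2$, which is impossible. Integrating (6) then shows that $\mathcal Cx_t$, and hence $a(\mathcal Cx_t)$, is square integrable. The response of the exponentially stable system (1) to such an input tends to zero. ∎

Alternatively, the rank conditions can be enforced by appending the rows $\varepsilon I$ to both $C_0$ and $C_1$. Let $V_{\rm s}^\varepsilon$ be the stabilizing functional for this padded structure. The order $\nu_r$ then reappears in the best quadratic coefficient.

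**Theorem 8.2 (Effect of padding).** Assume (R), (19), $r\ge1$, and $\gamma\|G\|_{H_\infty}<1$. For small $\varepsilon>0$,
$$\inf_{\phi\in C,\ \phi(0)\ne0}\frac{V_{\rm s}^\varepsilon(\phi)}{\|\phi(0)\|^2}\asymp\varepsilon^{2-1/\nu_r}.$$

*Proof.* The $H_\infty$-norm for the padded structure tends to $\|G\|_{H_\infty}$ as $\varepsilon\to0$. Thus $V_{\rm s}^\varepsilon$ exists for small $\varepsilon$. By (14), (20), and exponential stability,
$$\gamma^2\big(J(\phi)+\varepsilon^2\|\phi\|_{L_2}^2\big)\le V_{\rm s}^\varepsilon(\phi)\le c\big(J(\phi)+\varepsilon^2\|\phi\|_{M_2}^2\big).$$
Write $\nu=\nu_r$ and $\tau=\varepsilon^{1/\nu}$. Lem. 5.1, applied to $J$ with $H=I$ and $i=r$, bounds the infimum by
$$c\,(\tau^{2\nu+1}+\varepsilon^2\tau)/\tau^2=2c\,\tau^{2\nu-1}.$$
Conversely, $J$ satisfies (E) by Thm. 6.2. Apply (25), (26), and (27) from Appendix A to $J$, with $q=2$. This gives
$$\|\phi(0)\|^2\le c\big(\tau^{1-2\nu}J(\phi)+\tau\|\phi\|_{L_2}^2+\tau\|\phi(0)\|^2\big).$$
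For small $\tau$, the last term can be absorbed into the left-hand side. Hence $\|\phi(0)\|^2\le c\tau^{1-2\nu}V_{\rm s}^\varepsilon(\phi)$. ∎

## IX. Examples

**Example 9.1.** Consider the asymptotically stable system from [3] and [1, Sec. VIII],
$$A_0=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0\\-1&1\end{bmatrix},\qquad h=1 .$$
For the perturbation $[0,\ x_1^2(t-h)]^\top$ discussed in [1, Sec. III], the unpadded structure is $B=e_2$, $C_1=e_1^\top$, $C_0=0$. With $N=e_2$, and omitting zero rows,
$$MN=\frac1{(s+1)^2}\begin{bmatrix}1\\ s\end{bmatrix},\qquad T=\begin{bmatrix}(s+1)^{-2}\\ (s-1)(s+1)^{-4}\end{bmatrix}.$$
Thus $\nu_1=2$. The first row of $\Delta(\lambda)$ is $[\lambda,\ -1]$, so (19) holds. Every functional of robust type for this structure has the sharp exponent 5 for $\|\phi(0)\|$, and the sharp exponent $5/2$ for $|\phi_1(0)|$. After padding, the best quadratic coefficient in Thm. 8.2 is of order $\varepsilon^{3/2}$.

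**Example 9.2.** For $n\in\{1,2,3\}$ and any $h>0$, let
$$A_0=S_n-2I,\qquad A_1=I+S_n^2,\qquad C_0=e_1^\top,\qquad C_1=0 .$$
The characteristic roots solve $\lambda+2=\mathrm e^{-\lambda h}$, so the system is asymptotically stable. At each root, $\ker\Delta(\lambda)$ is spanned by $e_1$, so (19) holds. With $N=I$ and $\sigma=1/(s+2)$, the row $C_0M^j$ consists of the first $n$ entries of
$$\sigma^j\Big[\,1,\quad j\sigma,\quad j+\tbinom{j+1}2\sigma^2\Big].$$
Omitting zero rows, $\det T$ equals $\sigma$, $\sigma^4$, and $\sigma^9$, respectively. For $n=3$, the smallest order of a $2\times2$ minor is 3. As the table shows, all three systems attain the maximum in Thm. 7.1.

| System | $n$ | $(\nu_1,\dots,\nu_r)$ | Sharp exponent $\mu(I)$ |
|---|---|---|---|
| Example 9.1 | 2 | $(2)$ | 5 |
| Example 9.2 | 1 | $(1)$ | 3 |
| Example 9.2 | 2 | $(1,3)$ | 7 |
| Example 9.2 | 3 | $(1,2,6)$ | 13 |

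## X. Conclusion

For a stable system with one delay, an LK functional of robust type can have a class-K lower bound even if the perturbation depends on a single scalar signal. Conditions (R) and (E) characterize when it does. The best bound then has the exponent 2 or an odd exponent of at most $n^2+n+1$, and all these values occur. The exponent can be computed from the minors of one rational matrix, without solving the Riccati equation. We have not determined the optimal coefficients, and systems with several delays remain to be studied.

## Appendix

### A. Proof of Proposition 5.2

We first recover the unweighted part of the initial function from the output, up to finitely many parameters. Condition (E) controls these parameters. An interpolation inequality then produces the exponent.

#### 1) Inversion on one delay interval

For a proper rational matrix $F$, let $F*$ denote its input-output operator on $[0,h]$ with zero initial state. This operator is the sum of a constant matrix and a Volterra operator with a smooth kernel. It is bounded on $L_2$, on $L_\infty$, and on every $C^l$. If $F$ is strictly proper, it is also bounded from $L_2$ to $C^0$. Composition of operators corresponds to multiplication of matrices.

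Let $x$ solve (1) with $x_0=\phi\in PC$. For $0\le t\le h$ and $1\le j\le n$, put
$$u(t)=K\phi(t-h),\qquad y_0(t)=C_1\phi(t-h),\qquad x^j(t)=x((j-1)h+t).$$
By (10),
$$\dot x^1=A_0x^1+Eu+Ly_0,\qquad\dot x^j=A_0x^j+A_1x^{j-1}\quad(j\ge2).\tag{22}$$
Stack the functions $C_*x^j$ into $Y$, and stack the vectors $\xi^j=x^j(0)$ into $\xi\in\mathbb R^{n^2}$. Then
$$Y=T*u+T_0*y_0+Z\xi,$$
where $T_0$ is a fixed strictly proper matrix and $Z$ is a fixed smooth matrix function.

The proper matrix $S=[I\ \ 0]U^{-1}$ satisfies $ST=\Lambda W^{-1}$. Define
$$\eta=S*(Y-T_0*y_0)=\Lambda*W^{-1}*u+(S*Z)\xi .\tag{23}$$
The operator $\Lambda*$ integrates the $i$th component $\nu_i$ times. Thus $\eta_i^{(\nu_i-1)}$ is Lipschitz continuous. Let $w$ have the components $w_i=\eta_i^{(\nu_i)}$. Differentiating (23) and applying $W*$ gives, almost everywhere,
$$u=W*w+Z_1\xi\tag{24}$$
with a fixed smooth matrix function $Z_1$. From (14), (15), (23), and $\|\xi\|\le c\|\phi\|_{M_2}$, we obtain
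$$\|y_0\|_{L_2}+\|\eta\|_{L_2}\le cV(\phi)^{1/2},\qquad\|w\|_{L_\infty}\le c\|\phi\|_C,\qquad\|w\|_{L_2}\le c\|\phi\|_{M_2}.\tag{25}$$

For $0\le l<\nu_i$, $0<\tau\le h$, and $q\in\{2,\infty\}$, we also have the Landau–Kolmogorov-type inequality
$$\|\eta_i^{(l)}\|_{L_\infty}\le c\big(\tau^{-l-1/2}\|\eta_i\|_{L_2}+\tau^{\nu_i-l-1/q}\|w_i\|_{L_q}\big).\tag{26}$$
On a unit interval, with $\tau=1$, it follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $\nu_i$. Rescaling to subintervals of length $\tau$ gives (26).

Write $[\eta]=\max_i\max_{l<\nu_i}\|\eta_i^{(l)}\|_{L_\infty}$. If $r=0$, the terms containing $u,\eta,w,Z_1$ are absent, and $[\eta]=0$.

#### 2) Control of the finite-dimensional part

**Lemma A.1 (Zeros of $V$).** Assume (R) and (E). If $\phi\in PC$ and $V(\phi)=0$, then $\phi(0)=0$.

*Proof.* Let $\mathcal N$ consist of the restrictions to $[0,\infty)$ of all solutions with $x_0\in PC$ and $V(x_0)=0$. By Lem. 4.1, $\mathcal N$ is a linear space that is invariant under left shifts. For these solutions, (25) and (24) give $y_0=0$ and $u=Z_1\xi$ almost everywhere. By (22), each element of $\mathcal N$ is therefore determined linearly by $\xi$. Hence $\mathcal N$ is finite-dimensional.

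The shifts act on $\mathcal N$ as a continuous matrix semigroup. If $\mathcal N\ne\{0\}$, its generator has an eigenvector in the complexification of $\mathcal N$. This is a function $\mathrm e^{\lambda t}b$ with $b\ne0$, where $b$ can be taken real if $\lambda$ is real. It solves (1) for $t\ge h$, so $\Delta(\lambda)b=0$. Its real part, shifted by $h$, is an eigensolution along which $V$ vanishes. This contradicts (E). ∎

**Lemma A.2 (Pointwise and averaged estimates).** Assume (R) and (E). For all $\phi\in C$,
$$\|\phi(0)\|\le c\big(V(\phi)^{1/2}+[\eta]\big).\tag{27}$$
Moreover, for each $\chi\in C_c^\infty(0,h)$, there is a constant $c_\chi$ such that, for all $\phi\in C$,
$$\Big\|\int_0^h\chi(t)x(t)\,\mathrm dt\Big\|\le c_\chi V(\phi)^{1/2}.\tag{28}$$

*Proof.* For arbitrary $\xi\in\mathbb R^{n^2}$, define $\phi_\xi\in PC$ by
$$\phi_\xi(t-h)=NZ_1(t)\xi\quad(0\le t<h),\qquad\phi_\xi(0)=\xi^1 .$$
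The map $\xi\mapsto V(\phi_\xi)^{1/2}$ is a seminorm on a finite-dimensional space. By Lem. A.1, $\xi^1$ vanishes on its kernel. Thus $\|\xi^1\|\le cV(\phi_\xi)^{1/2}$. For the vector $\xi$ that belongs to $\phi$, this yields
$$\|\phi(0)\|\le c\big(V(\phi)^{1/2}+V(\phi-\phi_\xi)^{1/2}\big).$$

Let $\tilde x$ be the solution with initial function $\phi-\phi_\xi$. Then $\tilde x(0)=0$ and $C_1\tilde x(t-h)=y_0(t)$ for $0\le t<h$. By (22) and (24),
$$\tilde x=(MNW)*w+(RL)*y_0\qquad\text{on }[0,h].$$
The matrix $sMNW$ is proper, and the primitives $\int_0^tw_i$ are bounded by $2[\eta]$. Hence $\|\tilde x_h\|_C\le c([\eta]+V(\phi)^{1/2})$. Now (16) with $t=h$ gives $V(\phi-\phi_\xi)\le c([\eta]^2+V(\phi))$, which proves (27).

For (28), consider the smoothed solution
$$x^\chi(t)=\int_0^h\chi(\theta)x(t+\theta)\,\mathrm d\theta,\qquad t\ge-h .$$
Since $V^{1/2}$ is a continuous seminorm on $C$ and is nonincreasing along $x$,
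$$V(x_0^\chi)^{1/2}\le\|\chi\|_{L_1}V(\phi)^{1/2}.$$
The functions $y_0$ and $Y$ that belong to $x^\chi$ are obtained by smoothing $C_1x$ on $[-h,h]$ and $C_*x$ on $[0,(n+1)h]$. By (14) and (15), each of their $C^l$-norms is at most a constant times $V(\phi)^{1/2}$. By the first equality in (23), the same holds for the associated $[\eta]$. Applying (27) to $x_0^\chi$ gives (28). ∎

#### 3) Completion of the proof

Let $\phi\in C$. By (22) and (24), on $[0,h]$,
$$Hx=\sum_i(HMNW_i)*w_i+(HRL)*y_0+Z_2\xi$$
with a fixed smooth matrix function $Z_2$. Decompose
$$s^{\nu_i}HMNW_i=P_i+F_i,$$
where $P_i$ is polynomial and $F_i$ is strictly proper. Then $\deg P_i=\nu_i-j_i$ if $j_i\le\nu_i$, and $P_i=0$ otherwise.

The function $\tilde\eta_i=s^{-\nu_i}*w_i$ differs from $\eta_i$ by a polynomial of degree less than $\nu_i$, and
$$(HMNW_i)*w_i=P_i(\partial)\tilde\eta_i+F_i*\tilde\eta_i .$$
Consequently,
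$$Hx=\sum_iP_i(\partial)\eta_i+g_1+g_2,\qquad g_1=\sum_iF_i*\eta_i+(HRL)*y_0,\tag{29}$$
where $g_2$ belongs to a fixed finite-dimensional space of smooth functions. All terms in (29) are continuous. By (25), $\|g_1\|_{L_\infty}\le cV(\phi)^{1/2}$.

Multiply (29) by $\chi\in C_c^\infty(0,h)$ and integrate. The left-hand side is controlled by (28). The terms $P_i(\partial)\eta_i$ are controlled by (25) after integration by parts. Hence
$$\Big\|\int_0^h\chi(t)g_2(t)\,\mathrm dt\Big\|\le c_\chi V(\phi)^{1/2}.$$
Finitely many test functions separate the points of the space that contains $g_2$. Thus $\|g_2\|_{L_\infty}\le cV(\phi)^{1/2}$ as well. Evaluating (29) at $t=0$ gives
$$\|H\phi(0)\|\le cV(\phi)^{1/2}+c\sum_i\ \sum_{0\le l\le\nu_i-j_i}\|\eta_i^{(l)}\|_{L_\infty}.$$

By homogeneity, it suffices to prove (18) for $\|\phi\|_C=1$. If $V(\phi)=0$, Lem. A.1 applies. Otherwise, $0<V(\phi)\le k_2$, and we use (26) with $q=\infty$ and $\tau=h\,(V(\phi)/k_2)^{1/(2\nu_i+1)}$. Together with (25), this gives
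$$\|\eta_i^{(l)}\|_{L_\infty}\le cV(\phi)^{(\nu_i-l)/(2\nu_i+1)}.$$
In the sum above, $\nu_i-l\ge j_i$. By (13), every power of $V(\phi)$ that occurs thus has an exponent of at least $1/\mu(H)$. Since $V(\phi)\le k_2$, we conclude that $\|H\phi(0)\|\le cV(\phi)^{1/\mu(H)}$. ∎

### B. Completion of the proof of Theorem 7.1

Let $n\ge2$, $d=\binom n2$, and $0\le l\le d$. We construct data with $r=n$ and $\nu_n=n+l$. The matrices arise from linear relations among polynomials with prescribed zeros in the plane. This idea comes from the Hilbert–Burch description of finite plane point sets [16, Ch. 3], but the argument below does not use that theorem.

#### 1) A space of polynomials

Let $\mathcal I_k$ be the space of real polynomials $p(\sigma,y)$ of total degree at most $k$ for which $p(\sigma,\mathrm e^\sigma)$ vanishes to order at least $l$ at $\sigma=0$ and to order at least $d-l$ at $\sigma=1$.

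A nontrivial real combination of the $d$ functions $\sigma^i\mathrm e^{j\sigma}$, with $i,j\ge0$ and $i+j\le n-2$, has at most $d-1$ real zeros, counted with multiplicity [17, Part V, Problem 75]. Hence $\mathcal I_{n-2}=\{0\}$, and the $d$ vanishing conditions are independent. Counting dimensions gives
$$\dim\mathcal I_{n-1}=n,\qquad\dim\mathcal I_n=2n+1 .$$
Arrange a basis of $\mathcal I_{n-1}$ in a row
$$F(\sigma,y)=[1,\ y,\ \dots,\ y^{n-1}]\,\Phi(\sigma).$$
The rows of the polynomial matrix $\Phi$ have degrees at most $n-1,n-2,\dots,0$. Thus $\deg\det\Phi\le d$.

Moreover, $\det\Phi\not\equiv0$. Otherwise there would be a relation $\sum_{i=0}^k\sigma^ip_i=0$ with $p_i\in\mathcal I_{n-1}$ and $p_k\ne0$. Comparing total degrees would give $p_k\in\mathcal I_{n-2}$, a contradiction.

Let $\Gamma(\sigma)$ be the identity matrix with its first row replaced by $[1,\mathrm e^\sigma,\dots,\mathrm e^{(n-1)\sigma}]$. Then $\det\Gamma=1$, and the first row of $\Gamma\Phi$ is $F(\sigma,\mathrm e^\sigma)$. It follows that $\det\Phi$ is a nonzero constant times $\sigma^l(\sigma-1)^{d-l}$. Therefore,
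$$\Phi=\Gamma^{-1}\operatorname{diag}(\sigma^l,1,\dots,1)\,\Psi,\tag{30}$$
where $\Psi$ is analytic and invertible at $\sigma=0$.

Two facts follow from (30). First, $\sigma^l\Phi^{-1}$ is analytic at zero, and its last column does not vanish there. Second, the first row of $\Phi$ is $[\sigma^l,-\mathrm e^\sigma,\dots,-\mathrm e^{(n-1)\sigma}]\Psi$, so $F(0,0)\ne0$.

#### 2) The system matrices

The subspaces $\sigma\mathcal I_{n-1}$ and $y\mathcal I_{n-1}$ of $\mathcal I_n$ intersect trivially. Indeed, $\sigma p=y\tilde p$ with $p,\tilde p\in\mathcal I_{n-1}$ implies $p/y\in\mathcal I_{n-2}$. Hence
$$\mathcal I_n=\sigma\mathcal I_{n-1}\oplus y\mathcal I_{n-1}\oplus\mathbb RD$$
for some polynomial $D$. The last row of $\Phi$ is nonzero. After adding an element of $y\mathcal I_{n-1}$, we may therefore assume that $D$ contains the monomial $y^n$.

Expanding the entries of $F$ in this direct sum defines matrices $\tilde A_0,A_1$ and a row $C_0$ with
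$$F\,(I-\sigma\tilde A_0-yA_1)=D\,C_0 .\tag{31}$$
Since $F(0,0)\ne0$, we have $D(0,0)\ne0$.

The matrix $A_1$ is invertible. To see this, let $A_1b=0$, so that $F(b-\sigma\tilde A_0b)=D\,C_0b$. The coefficient of $y^n$ gives $C_0b=0$. Then $\Phi(b-\sigma\tilde A_0b)=0$, and thus $b=0$. With $C_1=0$, we therefore have $r=n$ and can take $N=A_1^{-1}$.

#### 3) The largest order

Form the square matrix $T$ from $\tilde A_0,A_1,C_0$, omitting zero rows. Its rows are the first $n$ Taylor coefficients in $z$ of $C_0(sI-\tilde A_0-zA_1)^{-1}$. With $\sigma=1/s$, (31) gives
$$C_0(sI-\tilde A_0-zA_1)^{-1}=\frac{\sigma F(\sigma,\sigma z)}{D(\sigma,\sigma z)} .$$
Hence
$$T(1/\sigma)=\Theta(\sigma)\operatorname{diag}(\sigma,\sigma^2,\dots,\sigma^n)\,\Phi(\sigma),$$
where $\Theta$ is the lower triangular Toeplitz matrix of the Taylor coefficients of $1/D(\sigma,\sigma z)$ in $z$. It is analytic and invertible at $\sigma=0$ because $D(0,0)\ne0$. Thus (R) holds. By the first consequence of (30), $T(1/\sigma)^{-1}$ has a pole of exact order $n+l$ at zero. In view of (12), $\nu_n=n+l$.

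#### 4) Stability and observability

Set $A_0=\tilde A_0-\alpha I$. This replaces $T(s)$ by $T(s+\alpha)$ and preserves all $\nu_i$. For $\alpha>\|\tilde A_0\|+\|A_1\|$, system (1) is asymptotically stable.

If (19) fails at $\lambda$, then by Lem. 6.1 the number $s=\lambda+\alpha$ lies in a finite set that does not depend on $\alpha$. Since $A_1$ is invertible, the matrix
$$\Delta(\lambda)=sI-\tilde A_0-\mathrm e^{\alpha h}\mathrm e^{-sh}A_1$$
is invertible at each of these points once $\alpha$ is large. Hence (19) holds for large $\alpha$. As $l$ runs from $0$ to $d$, the exponent $2(n+l)+1$ takes every odd value from $2n+1$ to $n^2+n+1$. ∎
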